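# Three Treatment Arms Generically Identify Direct and Indirect Probabilities of Causation in a Monotone Model with Mediator–Outcome Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural direct and indirect probabilities of necessity and sufficiency have been identified under sequential ignorability. That assumption excludes unmeasured mediator–outcome confounding, and randomizing the treatment does not secure it. We show that a third treatment arm can replace it. We consider continuous mediators and outcomes whose smooth structural equations are strictly increasing in their noise terms. The noise terms may have any smooth dependence. The direct effect is an unknown transformation of the outcome that depends on the mediator through finitely many known analytic functions. With two arms whose mediator distribution functions do not cross, every such direct effect fits the data. With three arms whose mediator distribution functions differ almost everywhere, the joint law of the nested counterfactuals is identified for all outcome mechanisms outside a meager and Haar null set. The same holds for vector mediators of any dimension with additive errors. The linear model is exceptional. For equally spaced arms without treatment–mediator interaction, we give an exact criterion for identification of the direct effect.

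## 1 Introduction

Probabilities of causation (PoC) measure how often a treatment is necessary, sufficient, or both for an outcome (Pearl 1999; Tian and Pearl 2000). Rubinstein, Cuellar, and Malinsky (2024) and Kawakami and Tian (2025a,b) divided them among causal pathways. In particular, Kawakami and Tian (2025a) split the probability of necessity and sufficiency (PNS) into a natural direct part (ND-PNS) and a natural indirect part (NI-PNS), and identified both under monotonicity and sequential ignorability. Zhou and Sun (2026) bounded related posterior quantities.

Sequential ignorability (Imai, Keele, and Yamamoto 2010) is the main obstacle to using such results, because a trial randomizes the treatment and not the mediator. Without it, natural effects have been bounded (Sjölander 2009), or identified with instruments (Frölich and Huber 2017) or proxies (Dukes, Shpitser, and Tchetgen Tchetgen 2023). Methods without such auxiliary variables typically identify coefficients of a linear equation from changes in the error distribution (Klein and Vella 2010; Fulcher, Shi, and Tchetgen Tchetgen 2019; see also Tian and Zhi 2026).

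The closest nonparametric results come from econometrics. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify monotone triangular models from a discrete instrument, which here would mean assuming that there is no direct effect. D'Haultfœuille, Hoderlein, and Sasaki (2023), building on Athey and Imbens (2006), allow an unknown increasing direct effect. They do not require a scalar outcome noise, but they need the mediator distribution functions of different arms to cross. This fails when the treatment raises everyone's mediator.

We ask three questions about a trial with a confounded mediator.

> **(Q1)** *Can the trial alone reveal how much of the PNS passes through the mediator?*
>
> **(Q2)** *How many arms does it need?*
>
> **(Q3)** *Can the answer be specialized to subjects with given mediator and outcome values?*

We answer them for smooth, strictly monotone structural equations with a direct effect of finite rank in the mediator (Assumptions 1–3). Two arms without crossing leave the direct effect unrestricted (Theorem 1). Three arms that all act differently on the mediator identify it for a generic outcome mechanism (Theorem 2). This holds for every such mediator mechanism, including a linear one with constant variance, and for every direct effect and confounding in the model. We then derive formulas with evidence on the mediator (Theorem 3) and an exact criterion for equally spaced arms (Theorem 4).

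## 2 Notations and Background

All statements are conditional on a fixed value of the pre-treatment covariates, which we omit. We write $t^+=\max\{t,0\}$, $|E|$ for Lebesgue measure, and $\Phi$ for the standard normal distribution function. Juxtaposition of maps denotes composition.

Fix an integer $s\ge1$. An *increasing family* is a $C^s$ function $(m,v)\mapsto p_m(v)$ on $\mathbb R^d\times\mathbb R$ such that each $p_m$ is a bijection of $\mathbb R$ with positive derivative. Such families are closed under composition and inversion in $v$.

**Structural causal models (SCM).** We consider

$$M:=g_X(U),\qquad Y:=f_{X,M}(V),$$

with treatment $X$, mediator $M\in\mathbb R^d$, outcome $Y\in\mathbb R$, and latent variables $U,V$. The potential outcomes are $M_x=g_x(U)$, $Y_{x,m}=f_{x,m}(V)$, and $Y_x=Y_{x,M_x}$. Dependence between $U$ and $V$ is mediator–outcome confounding.

**Direct and indirect PoC.**

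**Definition 1** (Kawakami and Tian 2025a). For arms $x',x$, a threshold $y$, and a mediator value $m$, the total, natural direct, natural indirect, and controlled direct PNS are

$$
\begin{aligned}
\text{T-PNS}&=\mathbb P(Y_{x'}<y\le Y_x),\\
\text{ND-PNS}&=\mathbb P(Y_{x'}<y\le Y_x,\ Y_{x',M_x}<y),\\
\text{NI-PNS}&=\mathbb P(Y_{x'}<y\le Y_x,\ y\le Y_{x',M_x}),\\
\text{CD-PNS}&=\mathbb P(Y_{x',m}<y\le Y_{x,m}).
\end{aligned}
$$

Kawakami and Tian identify ND-PNS and NI-PNS from sequential ignorability, a support condition, and *compound monotonicity* (their Assumption 5). The last condition requires all the variables $Y_{x',M_x}$ to be monotone, in the same direction, in one totally ordered latent variable. We assume neither sequential ignorability nor compound monotonicity.

## 3 Direct and Indirect PNS without Sequential Ignorability

### Assumptions

**Assumption 1** (Ignorable treatment). $X$ is independent of $(U,V)$, and each arm has positive probability.

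**Assumption 2** (Monotone mechanisms). Each $f_{x,\cdot}$ is an increasing family. The variable $U$ has a positive density on $\mathbb R^d$. We have $V=\psi_U(W)$, where $\psi$ is an increasing family and $W$ is standard normal and independent of $U$. One of the following holds:

- (a) $d=1$ and each $g_x$ is an increasing $C^s$ diffeomorphism of $\mathbb R$;
- (b) $d\ge1$ and $g_x(u)=u+\mu_x$.

We normalize $g_0=\mathrm{id}$, so that $U=M_0$.

The value $\psi_u(w)$ is the conditional $\Phi(w)$-quantile of $V$ given $U=u$. Thus the confounding is restricted only by smoothness and full support. There is no confounding exactly when $\psi_u$ does not depend on $u$. The monotonicity conditions are strict and smooth versions of Assumption 4 of Kawakami and Tian (2025a) and Assumption 4.1 of Kawakami and Tian (2025b).

Define the *outcome mechanism* $k$ and the *direct effect* $h$ by

$$k_m=f_{0,m},\qquad h_{x,m}=f_{x,m}f_{0,m}^{-1}.$$

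Then $Y_{x,m}=h_{x,m}(Y_{0,m})$ and $h_{0,m}=\mathrm{id}$.

**Assumption 3** (Direct effect of finite rank). For known real-analytic functions $\varphi_1\equiv1,\varphi_2,\dots,\varphi_J$ on $\mathbb R^d$ and unknown functions $\theta_{x,j}\in C^s(\mathbb R)$,

$$h_{x,m}(y)=\sum_{j=1}^J\varphi_j(m)\,\theta_{x,j}(y).$$

For $J=1$, the direct effect is an arbitrary smooth increasing transformation $h_x$ of the outcome. Taking $\varphi_2(m)=m$ admits the usual treatment–mediator product term, and larger $J$ admits polynomial interactions of any fixed degree. Assumption 3 places no restriction on $k$.

**Assumption 4** (Relevance). For $x\ne x'$, the set $\{u:g_x(u)=g_{x'}(u)\}$ has measure zero.

In case (a), this says that the mediator distribution functions of any two arms differ almost everywhere. They may or may not cross. In case (b), it says that the shifts $\mu_x$ are distinct.

A quantity is *identified* at a model if it takes the same value in every model that satisfies Assumptions 1–3 and has the same law of $(X,M,Y)$.

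### Lemmas

Put

$$q_{x,u}=h_{x,g_x(u)}\,k_{g_x(u)}\,\psi_u.\tag{1}$$

The first lemma is the control-variable construction of Imbens and Newey (2009) in the present notation.

**Lemma 1.** *Under Assumptions 1 and 2, the conditional law of $(M,Y)$ given $X$ determines, and is determined by, the law of $U$ and the maps $g$ and $q$. Moreover,*

$$Y_x=q_{x,U}(W),\qquad Y_{x',M_x}=h_{x',M_x}h_{x,M_x}^{-1}(Y_x).\tag{2}$$

*Hence T-PNS is always identified. If $h$ is identified, so is the joint law of $X$, all $M_x$, and all $Y_{x',M_x}$.*

The second lemma describes how two models with the same data are related.

**Lemma 2.** *Let $(h,k,\psi)$ and $(\hat h,\hat k,\hat\psi)$ satisfy Assumptions 1 and 2 and give the same observed law. Put*

$$e_u=\hat\psi_u\psi_u^{-1},\qquad D_{x,m}=\hat h_{x,m}^{-1}h_{x,m},\qquad A^{xx'}_m=k_m^{-1}D_{x,m}^{-1}D_{x',m}k_m.\tag{3}$$

*Then*

$$e_{u'}=e_uA_m^{xx'}\quad\text{whenever }m=g_x(u)=g_{x'}(u').\tag{4}$$

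### Identification theorems

**Theorem 1** (Two arms). *Suppose Assumptions 1–3 hold, $X\in\{0,1\}$, $d=1$, and $g_1(u)\ne u$ for all $u$. Then every increasing family $\hat h_{1,\cdot}$ of the form in Assumption 3 is the direct effect of a model with the same observed law. In particular, for $x'=0$, $x=1$, and any $y$, the data are compatible with every value of NI-PNS in $(0,\text{T-PNS}]$.*

To state the main theorem, we parametrize the outcome mechanisms around an arbitrary increasing family $k^\circ$. Let $\mathfrak B$ be the Banach space of $C^s$ functions on $\mathbb R^{d+1}$ whose derivatives of orders $0,\dots,s$ vanish at infinity, with the uniform $C^s$ norm $\|\cdot\|$. On the open set $\mathfrak P=\{\pi\in\mathfrak B:\sup|\partial_v\pi|<1\}$, define

$$k^\pi_m(v)=k^\circ_m\big(v+\pi(m,v)\big).$$

Call a subset of $\mathfrak B$ *negligible* if it lies in a countable union of closed Haar null sets. Such a set is meager, and its complement is dense and prevalent (Appendix A).

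**Theorem 2** (Three arms). *Let $X\in\{0,1,2\}$. Fix $s$, the functions $\varphi_j$, an increasing family $k^\circ$, and any mediator mechanism $g$ allowed by Assumptions 2 and 4. There is a negligible set $\mathcal N\subset\mathfrak B$ with the following property.*

*Consider any model satisfying Assumptions 1–3 with mediator mechanism $g$ and outcome mechanism $k^\pi$, where $\pi\in\mathfrak P\setminus\mathcal N$. Whatever its direct effect $h$, its confounding $\psi$, and its law of $U$, the direct effect $h$ is identified. Consequently, the joint law of all $Y_{x',M_x}$ is identified, and so are ND-PNS and NI-PNS for every pair of arms and every threshold.*

The theorem also identifies the natural direct and indirect effects of Pearl (2001) whenever the expectations exist. For any larger finite number of arms, it applies to each triple $\{0,1,x\}$.

The proof has two parts. First, equation (4) carries $e$ along a graph that joins each $u$ to the values $g_x(u)$. With three arms this graph branches, and walks can avoid a chosen region until they meet or enter a set of arbitrarily small volume. Second, a false direct effect therefore determines $k$ on a fixed positive volume of that region. It does so from finitely many functions of one variable, the values of $k$ elsewhere, and the values of $e$ on the small set. A generic function of $d+1$ variables carries too much information for this.

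Walks along quantile-matching maps were used by Torgovitsky (2015) and D'Haultfœuille and Février (2015). The small set plays the role of a marker set in ergodic theory. The comparison of metric entropies follows the approach of Vitushkin (1954) and Kolmogorov and Tikhomirov (1959) to superpositions of functions.

**Corollary 1** (Identification of CD-PNS). *Suppose Assumptions 1–3 hold and $h$ is identified. Suppose also that every continuous real function invariant under $g_1$ and $g_2$ is constant. Then the joint law of all $M_x$ and $Y_{x,m}$ is identified, and hence so is CD-PNS.*

The additional condition holds, for example, for scalar shifts with $\mu_2/\mu_1$ irrational.

The exceptional set in Theorem 2 cannot be removed.

**Proposition 1.** *Suppose Assumptions 1 and 2 and compound monotonicity hold. Then Assumption 3 holds with $J=1$. The observed law is also generated by a model satisfying Assumptions 1–3 in which the mediator has no effect on the outcome. Hence a positive NI-PNS is not identified.*

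**Remark 1.** Proposition 1 covers the linear SCM. Identification comes from the way the mediator reorders subjects' outcomes across arms, and compound monotonicity excludes all such reordering.

**Remark 2.** Some restriction on the direct effect is needed with any number of arms. Without Assumption 3, every confounding $\hat\psi$ fits the data: take $\hat f_{x,g_x(u)}=q_{x,u}\hat\psi_u^{-1}$.

## 4 Direct and Indirect PNS with Evidence

Consider evidence

$$\mathcal E=(X=x^*,\ M\in\mathcal I_M,\ y^-\le Y<y^+)$$

of positive probability, where $\mathcal I_M$ is any Borel set. PNS with evidence is obtained by conditioning the probabilities in Definition 1 on $\mathcal E$. To use evidence on the mediator, Kawakami and Tian (2025a, Appendix C) require the mediator to be monotone in the same latent variable as the outcome. That is not required here.

Put $F_x(y\mid u)=\mathbb P(Y<y\mid X=x,M=g_x(u))$, and define

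$$
\begin{aligned}
\alpha(u)&=\max\{F_x(y\mid u),\,F_{x^*}(y^-\mid u)\},\\
\beta(u)&=\min\{F_{x'}(y\mid u),\,F_{x^*}(y^+\mid u)\},\\
\lambda(u)&=F_x\big(h_{x,g_x(u)}h_{x',g_x(u)}^{-1}(y)\mid u\big),\\
\omega(u)&=\mathbb I(g_{x^*}(u)\in\mathcal I_M)\big/\mathbb P(\mathcal E\mid X=x^*).
\end{aligned}
$$

**Theorem 3** (Identification with evidence). *Under Assumptions 1 and 2,*

$$
\begin{aligned}
\text{T-PNS}(\mathcal E)&=\mathbb E\big[\omega\,(\beta-\alpha)^+\big],\\
\text{ND-PNS}(\mathcal E)&=\mathbb E\big[\omega\,(\min\{\beta,\lambda\}-\alpha)^+\big],\\
\text{NI-PNS}(\mathcal E)&=\mathbb E\big[\omega\,(\beta-\max\{\alpha,\lambda\})^+\big].
\end{aligned}
$$

*The functions are evaluated at $U$, which has the law of $M$ given $X=0$. All three quantities are identified under the conditions of Theorem 2.*

Taking $\mathcal I_M=\mathbb R^d$ and $y^\pm=\pm\infty$ gives the population quantities. The evidence $(X=x,Y\ge y)$ gives the direct and indirect probabilities of necessity, and $(X=x',Y<y)$ gives those of sufficiency.

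## 5 Illustration with Equally Spaced Arms

Theorem 2 does not tell us whether a particular model is exceptional. For one common design, this can be decided exactly.

Let $d=J=1$, $g_1=T$, and $g_2=T^2$, where $T(u)>u$ for all $u$. An example is $M=X+U$. Define the observable maps

$$S^0_u=q_{1,u}\,q_{0,u}^{-1},\qquad S^1_u=q_{2,T^{-1}u}\,q_{1,T^{-1}u}^{-1},\qquad \Gamma^i_{u,u'}=(S^i_u)^{-1}S^i_{u'}.$$

Both $S^0_u$ and $S^1_u$ describe the change in outcome of subjects whose mediator moves from $u$ to $Tu$. They concern different subjects and different pairs of arms.

**Theorem 4** (Exact identified set). *In this design, under Assumptions 1–3, a pair of increasing $C^s$ diffeomorphisms $(\hat h_1,\hat h_2)$ is compatible with the data if and only if*

$$\hat h_1\Gamma^0_{u,u'}=\Gamma^1_{u,u'}\hat h_1\ \text{ for all }u,u',\qquad \hat h_2=S^1_0\,\hat h_1\,(S^0_0)^{-1}\hat h_1.\tag{5}$$

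*Hence $h$ is identified if and only if the identity is the only increasing $C^s$ diffeomorphism that commutes with every $\Gamma^0_{u,u'}$.*

**Example.** Let

$$M=X+U,\qquad Y=h_X\big(M+\sqrt{1+M^2}\,V\big).$$

By (1), $\Gamma^0_{u,u'}=B_u^{-1}B_{u'}$ with $B_u=k_{u+1}k_u^{-1}$. This gives

$$\Gamma^0_{-1/2,\,0}(y)=\sqrt2\,y,\qquad \Gamma^0_{-1/2,\,-1}(y)=\frac{y+1}{\sqrt2}-1.$$

A diffeomorphism commuting with the first map fixes $0$. If it commutes with both, it commutes with their composition, the translation by $1-\sqrt2$. Conjugating by the first map shows that it commutes with translation by $2^{-n/2}(1-\sqrt2)$ for every $n$. It therefore fixes a dense set and is the identity.

Thus ND-PNS and NI-PNS are identified for all $h_1,h_2$ and all confounding $\psi$. The analyst need not know the form of $k$. For $Y=h_X(M+V)$, in contrast, every $\Gamma^0_{u,u'}$ is the identity, and $h_1$ is unrestricted.

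## 6 Conclusion

In smooth monotone models with a direct effect of finite rank, three relevant arms generically identify direct and indirect PoC under unmeasured mediator–outcome confounding. Two arms without crossing do not. Adding a second dose to a trial can therefore take the place of an assumption that randomization cannot guarantee.

These results concern population distributions of continuous variables, and they rely on rank preservation within each structural equation. We have not given an estimator or a convergence rate. Since the linear model is exceptional, estimation near it should be expected to be difficult. Quantifying this difficulty and treating discrete mediators remain open.

## References

Athey, S.; and Imbens, G. W. 2006. Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.

Christensen, J. P. R. 1972. On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* 13.

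D'Haultfœuille, X.; and Février, P. 2015. Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

D'Haultfœuille, X.; Hoderlein, S.; and Sasaki, Y. 2023. Nonparametric difference-in-differences in repeated cross-sections with continuous treatments. *J. Econometrics* 234. arXiv:2104.14458.

Dukes, O.; Shpitser, I.; and Tchetgen Tchetgen, E. J. 2023. Proximal mediation analysis. *Biometrika* 110.

Frölich, M.; and Huber, M. 2017. Direct and indirect treatment effects: causal chains and mediation analysis with instrumental variables. *JRSS B* 79.

Fulcher, I. R.; Shi, X.; and Tchetgen Tchetgen, E. J. 2019. Estimation of natural indirect effects robust to unmeasured confounding and mediator measurement error. *Epidemiology* 30.

Hunt, B. R.; Sauer, T.; and Yorke, J. A. 1992. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27.

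Imai, K.; Keele, L.; and Yamamoto, T. 2010. Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* 25.

Imbens, G. W.; and Newey, W. K. 2009. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

Kawakami, Y.; and Tian, J. 2025a. Mediation analysis for probabilities of causation. *AAAI*. arXiv:2412.14491.

Kawakami, Y.; and Tian, J. 2025b. Decomposition of probabilities of causation with two mediators. arXiv:2505.04983.

Klein, R.; and Vella, F. 2010. Estimating a class of triangular simultaneous equations models without exclusion restrictions. *J. Econometrics* 154.

Kolmogorov, A. N.; and Tikhomirov, V. M. 1959. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Pearl, J. 1999. Probabilities of causation: three counterfactual interpretations and their identification. *Synthese* 121.

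Pearl, J. 2001. Direct and indirect effects. *UAI*.

Rubinstein, M.; Cuellar, M.; and Malinsky, D. 2024. Mediated probabilities of causation. arXiv:2404.07397.

Sjölander, A. 2009. Bounds on natural direct effects in the presence of confounded intermediate variables. *Statistics in Medicine* 28.

Tian, J.; and Pearl, J. 2000. Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.* 28.

Tian, X.; and Zhi, N. 2026. Identification via distributional shifts without exclusion restrictions. arXiv:2609.13026.

Torgovitsky, A. 2015. Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Vitushkin, A. G. 1954. On Hilbert's thirteenth problem. *Dokl. Akad. Nauk SSSR* 95.

Zhou, L.; and Sun, X. 2026. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.

## Appendix A: Negligible Sets and Metric Entropy

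**Haar null sets.** A Borel set $\Sigma\subset\mathfrak B$ is *Haar null* if there is a random element $\zeta$ of $\mathfrak B$, with compactly supported law, such that $\mathbb P(\pi_0+\zeta\in\Sigma)=0$ for all $\pi_0\in\mathfrak B$. Its complement is called *prevalent*. In finite dimensions the Haar null sets are the Lebesgue null sets. Haar null sets have empty interior, and countable unions of them are Haar null (Christensen 1972; Hunt, Sauer, and Yorke 1992). A countable union of closed Haar null sets is therefore both meager and Haar null.

**Metric entropy.** We use the following bound of Kolmogorov and Tikhomirov (1959). For $0<\epsilon\le N$, the functions on $[0,1]^n$ with $C^s$ norm at most $N$ can be partitioned into at most $\exp\{C_{n,s}(N/\epsilon)^{n/s}\}$ classes of diameter at most $\epsilon$ in the supremum norm.

On a cube of side $b$, subtract the Taylor polynomial of degree $s-1$ and rescale to the unit cube. The remainder has norm $O(Nb^s)$, and the polynomial contributes $O(\log(1/\epsilon))$ to the logarithm of the number of classes. Summing over cubes, on a finite union $Q$ of boxes we obtain

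$$\log(\text{number of classes})\le C'_{n,s}\,|Q|\,(N/\epsilon)^{n/s}+O(\log(1/\epsilon))\quad\text{as }\epsilon\to0.\tag{6}$$

The last term may depend on $Q$ and $N$. The constant $C'_{n,s}$ does not.

## Appendix B: Proofs

### Proof of Lemma 1

The law of $U$ is that of $M$ given $X=0$. The map $g_x$ is the unique increasing map, or the unique translation, that carries this law to the law of $M$ given $X=x$.

The variables $X$, $U$, $W$ are mutually independent. Given $X=x$ and $M=g_x(u)$, the outcome is therefore $q_{x,u}(W)$, and

$$F_x(y\mid u)=\Phi\big(q_{x,u}^{-1}(y)\big).\tag{7}$$

This determines $q_{x,u}$ for almost every $u$, and for every $u$ by continuity. Conversely, the law of $U$, the maps $g$, and (7) determine the conditional law of $(M,Y)$. Equation (2) follows from the definitions. It expresses the counterfactuals as functions of $(U,W)$ that involve only $g$, $q$, and $h$. ∎

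### Proof of Lemma 2

By Lemma 1 the models have the same $g$ and $q$. Equation (1) gives $e_u=\hat k_m^{-1}D_{x,m}k_m$ for $m=g_x(u)$. Likewise $e_{u'}=\hat k_m^{-1}D_{x',m}k_m$. Hence $e_u^{-1}e_{u'}=A_m^{xx'}$. ∎

### Proof of Theorem 1

Put $T=g_1$ and $P_u=\hat h_{1,Tu}^{-1}\,q_{1,u}\,q_{0,u}^{-1}$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ near $0$ and $1$ near $T(0)$. For $m$ in a small neighborhood of the closed interval between $0$ and $T(0)$, set

$$\hat k_m(v)=(1-\chi(m))\,v+\chi(m)\,P_{T^{-1}m}(v).$$

Each $\hat k_m$ is a bijection with positive derivative, and $\hat k_{Tu}=P_u\hat k_u$ for $u$ near $0$. Since $T$ has no fixed point, the iterates of this interval tile $\mathbb R$. The recursion $\hat k_{Tu}=P_u\hat k_u$ thus extends $\hat k$ to an increasing family.

Set $\hat\psi_u=\hat k_u^{-1}q_{0,u}$. Then $\hat k_u\hat\psi_u=q_{0,u}$ and $\hat h_{1,Tu}\hat k_{Tu}\hat\psi_u=q_{1,u}$. By Lemma 1, the observed law is unchanged.

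Now take $\hat h_{1,m}$ to be translation by $t\ge0$. By (2), NI-PNS in this model equals $\mathbb P(Y_0<y,\ Y_1\ge y+t)$. This is continuous in $t$, equals T-PNS at $t=0$, and tends to $0$ as $t\to\infty$. ∎

### A lemma on walks

Form a bipartite multigraph on two copies of $\mathbb R^d$, the *type vertices* $u$ and the *mediator vertices* $m$. For each $x\in\{0,1,2\}$, an edge with label $x$ joins $u$ to $g_x(u)$. Every vertex meets exactly one edge of each label.

**Lemma 3.** *Suppose $g$ satisfies Assumptions 2 and 4. Let $L$ be a nonempty proper subset of $\{0,1,2\}$, and let $Z\subset\mathbb R^d$ be a null set. There are labels $x,x'$, exactly one of which lies in $L$, a point $m_0\notin Z$, and $R<\infty$ with the following property. For every sufficiently small open cube $I$ centered at $m_0$, there is $\kappa>0$ such that, for every $\gamma>0$, there exist*

- *an integer $\ell\ge1$,*
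- *a measurable set $E\subset I$ with $|E|\ge\kappa$, and*
- *a finite union of cubes $\Lambda\subset[-R,R]^d$ with $|\Lambda|\le\gamma$,*

*for which the following holds. For each $m\in E$, the type vertices $g_x^{-1}(m)$ and $g_{x'}^{-1}(m)$ are either joined to each other by a walk, or are each joined by a walk to a type vertex in $\Lambda$. These walks have at most $\ell$ edges, stay in $[-R,R]^d$, and have no mediator vertex in $I$.*

*Proof.* Following a fixed sequence of labels defines a diffeomorphism, and there are countably many such sequences. Hence the union of the connected components that meet a null set is null. Discard the components that contain a mediator vertex in $Z$ or a double edge. By Assumption 4, this removes a null set.

**Case 1: the remaining mediator vertices that lie on simple cycles have positive measure.** This always happens under Assumption 2(b), where the labels $0,1,2,0,1,2$ trace a hexagon from every $m$.

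Each such cycle uses all three labels. Indeed, a cycle with only two labels $i,j$ alternates between them and gives a periodic point of $g_jg_i^{-1}$. This map is increasing on the line or is a translation. The periodic point is therefore fixed, which gives a double edge.

Either $L$ or its complement is a singleton $\{x\}$. Start each cycle at the mediator end of an edge labeled $x$. By countability, one label sequence beginning with $x$ traces a simple cycle from every point of a set $E_0$ of remaining vertices with $|E_0|>0$. Let $x'\ne x$ be its last label. Exactly one of $x,x'$ lies in $L$.

Choose $m_0\in E_0$ such that every neighborhood of $m_0$ meets $E_0$ in positive measure. For small $I$, continuity shows that the cycle through any $m\in E_0\cap I$ stays in a fixed bounded set and has no other mediator vertex in $I$. Removing $m$ from the cycle gives the required walk. Take $E=E_0\cap I$, $\kappa=|E|$, and $\Lambda=\emptyset$.

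**Case 2: otherwise.** Then $d=1$. After discarding another null set, every remaining component is a tree.

Let $G_0\le G_1\le G_2$ be the pointwise order statistics of $g_0,g_1,g_2$. They are increasing homeomorphisms and define the same multigraph. Say that the edge from $u$ to $G_i(u)$ has *height* $i$. Every vertex meets one edge of each height.

Choose a remaining mediator vertex $m_0$. Its three neighbors are distinct, so the correspondence between labels and heights is constant at mediator vertices near $m_0$. For at least one of the height pairs $\{0,1\}$ and $\{1,2\}$, exactly one of the two labels lies in $L$. Reflecting both lines if necessary, we may assume that this pair is $\{0,1\}$. Let $x,x'$ be its labels.

An *up move* leaves a mediator vertex by height $0$ or $1$ and reaches the next mediator vertex by height $2$. A *down move* leaves by height $1$ or $2$ and arrives by height $0$. Whatever edge was last used, both kinds of move are available without backtracking. With $H=G_2G_0^{-1}$, an up move from $m$ ends in $[m,Hm]$, and a down move ends in $[H^{-1}m,m]$.

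Both up moves from $m_0$ end strictly above $m_0$, since its component has no double edge. Take $I\subset(m_0-1,m_0+1)$ so small that both up moves from every $m\in I$ end above $\sup I$. Put $b=H(m_0+1)$.

From $m\in I$, start two walks, one with each up move. Continue each without backtracking, moving up when the current mediator vertex is at most $b$ and down otherwise. Break ties by taking the smaller height. Up moves never decrease the position and end at or below $Hb$. Down moves never increase it and end above $m_0+1$. Thus all later mediator vertices lie in $(\sup I,Hb]$, and both walks stay in a fixed interval $[-R,R]$. Their vertices are Borel functions of $m$. For almost every $m$, each walk has distinct vertices, since it does not backtrack and lies in a tree.

Choose integers $p,n$ with $2R/p\le\gamma$ and $2(1-1/p)^n\le1/4$. Divide $[-R,R]$ into equal cells whose number is a multiple of $p$. If the cells are small enough, then for $m$ in a set of measure at least $3|I|/4$, the first $n$ type vertices of each walk lie in $n$ distinct cells.

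Let $\Lambda$ be the union of a uniformly random fraction $1/p$ of the cells. For each such $m$, a given walk misses $\Lambda$ in its first $n$ type vertices with probability at most $(1-1/p)^n$. Both walks therefore meet $\Lambda$ with probability at least $3/4$. By Fubini's theorem, some choice of $\Lambda$ works for a set $E$ of measure at least $9|I|/16$. Delete the initial vertex $m$ from both walks, and take $\kappa=|I|/2$ and $\ell=2n$. ∎

### Proof of Theorem 2

**Step 1: witnesses.** A *witness* is a tuple $(\pi,\theta,\hat\theta,e)$ such that:

- $\pi\in\mathfrak P$ and $e$ is an increasing family;
- $\theta$ and $\hat\theta$ define direct effects $h\ne\hat h$ as in Assumption 3;
- equation (4) holds, with $A$ defined by (3) and $k=k^\pi$.

By Lemma 2, if $h$ is not identified at some model with outcome mechanism $k^\pi$, then $\pi$ is the first coordinate of a witness. Let $\mathcal N$ be the set of all such first coordinates. It does not depend on the true $h$, $\psi$, or law of $U$.

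Give $\pi$ the norm topology. Give $\theta,\hat\theta,e$ the topology of $C^s$ convergence on compact sets. The witnesses then form a second-countable space, so every open cover has a countable subcover. It suffices to show that each witness has a neighborhood $\mathcal U$, in this space, whose set $\Sigma$ of first coordinates has Haar null closure.

**Step 2: the neighborhood.** Fix a witness. Let $L$ be the set of arms $x$ for which $h_{x,m}=\hat h_{x,m}$ for all $m$. It contains $0$ and is a proper subset of the arms. Let $Z$ be the set of $m$ at which $h_{x,m}=\hat h_{x,m}$ for some $x\notin L$. For each $x\notin L$ and a suitable $y$, the function $m\mapsto h_{x,m}(y)-\hat h_{x,m}(y)$ is analytic and not identically zero. Hence $Z$ is null.

Take $x,x',m_0,R$ from Lemma 3, enlarging $R$ so that $m_0\in(-R,R)^d$. Exactly one of $D_{x,m_0}$ and $D_{x',m_0}$ is the identity, so $A^{xx'}_{m_0}\ne\mathrm{id}$. By continuity, we can choose a compact interval $K$ of positive length, a small cube $I\subset[-R,R]^d$ as in Lemma 3, and $\mathcal U$, such that

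$$A^{xx'}_m(K)\cap K=\emptyset\quad\text{for all }m\in I\text{ and all witnesses in }\mathcal U.\tag{8}$$

This choice fixes $\kappa$.

Every scalar argument used below arises from a point of $K$ by a bounded number of applications of the maps $k_m,h_{i,m},\hat h_{i,m},e_u$ and their inverses. These maps come from witnesses in $\mathcal U$, with $m,u\in[-R,R]^d$. The number of applications does not depend on the length of any walk.

Shrinking $\mathcal U$, we may therefore assume that all these arguments lie in a fixed interval $[-R',R']$. We may also assume that, on this interval and for $m,u\in[-R,R]^d$, the listed maps have derivatives in $[1/N,N]$. Finally, we may assume that $\theta,\hat\theta,e$ have $C^s$ norms at most $N$ there, and that $\|\pi\|\le N$.

From now on, $c$ and $C$ denote positive constants that depend only on the choices made so far. They may change from line to line. For two witnesses in $\mathcal U$, on the region just described,

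$$c\,|\pi(m,v)-\tilde\pi(m,v)|\le|k^\pi_m(v)-k^{\tilde\pi}_m(v)|\le C\,|\pi(m,v)-\tilde\pi(m,v)|.\tag{9}$$

Steps 3–5 prove the following claim.

> **Claim.** For every $\sigma\in(0,1)$ there is a nonempty finite set $\Pi\subset\mathfrak B$, whose elements have norm at most $\sigma$, such that for every $\pi_0\in\mathfrak B$ at most a fraction $\sigma$ of the points of $\pi_0+\Pi$ lie in $\overline\Sigma$.

The remaining parameters are chosen in this order. A small $\varepsilon>0$ depends only on the choices in Step 2. Then $\gamma$ is chosen in terms of $\varepsilon$ and $\sigma$. Lemma 3 next supplies $\ell,E,\Lambda$. Finally, $\rho\in(0,1)$ is taken small.

**Step 3: perturbations.** Fix a smooth function $\eta$ supported in $(-1,1)^{d+1}$ with $\eta(0)=1$. Since $|E|\ge\kappa$, for small $\rho$ there are

$$n\ge c\,\rho^{-(d+1)}$$

points $z_1,\dots,z_n\in E\times K$ whose open cubes of radius $\rho$ are disjoint and lie in $I\times K$. To obtain them, remove a boundary layer of width $\rho$ and take a maximal $2\rho$-separated set in the supremum norm.

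Put $a=\sigma\rho^s/\|\eta\|$ and $\tau=\varepsilon a/\ell$. For $\xi\in\{0,1\}^n$, define

$$\pi_\xi(z)=a\sum_{i=1}^n\xi_i\,\eta\big((z-z_i)/\rho\big).$$

The supports are disjoint, so $\|\pi_\xi\|\le\sigma$. Let $\Pi$ consist of these $2^n$ functions.

Fix $\pi_0$. Call $\xi$ *bad* if $\pi_0+\pi_\xi\in\overline\Sigma$. For each bad $\xi$, select a witness in $\mathcal U$ whose first coordinate is within $\tau$ of $\pi_0+\pi_\xi$.

**Step 4: there are few classes of witnesses.** Partition $\mathcal U$ into classes such that, within a class,

- corresponding functions $\theta_{i,j}$, and corresponding functions $\hat\theta_{i,j}$, differ by at most $\tau$ on $[-R',R']$;
- the functions $e$ differ by at most $\varepsilon a$ on $\Lambda\times[-R',R']$.

By (6), the first requirement contributes $O(\tau^{-1/s})=O(\rho^{-1})$ to the logarithm of the number of classes. Including the second, this logarithm is at most

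$$C\gamma\,(\varepsilon\sigma)^{-(d+1)/s}\rho^{-(d+1)}+O(\rho^{-1}).$$

Only the last term depends on $\ell$ and on the shape of $\Lambda$. Choose $\gamma$ so that the first term is at most $(n\log2)/4$. The lower bound on $n$ allows this choice independently of $\rho$. For small $\rho$, there are then at most $2^{n/2}$ classes.

**Step 5: distinct bad vectors have witnesses in distinct classes.** Suppose that $\xi\ne\tilde\xi$ have their selected witnesses in the same class. Mark the objects of the second witness with a tilde. Let $(m,v)=z_i$ be a center at which $\xi_i\ne\tilde\xi_i$. Then

$$|\pi-\tilde\pi|\le2\tau\ \text{ outside }I\times K,\qquad|\pi(m,v)-\tilde\pi(m,v)|\ge a-2\tau.\tag{10}$$

Put $u=g_x^{-1}(m)$, $u'=g_{x'}^{-1}(m)$, and $w=e_{u'}(v)$. For a type vertex $r\in[-R,R]^d$, define

$$\Delta(r)=\tilde e_r\big(e_r^{-1}(w)\big).$$

Suppose that $r$ and $r'$ share the mediator neighbor $\nu=g_j(r)=g_{j'}(r')\in[-R,R]^d$. Put $t=e_{r'}^{-1}(w)$. Applying (4) to each witness gives

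$$\Delta(r')-\Delta(r)=\tilde e_r\big(\tilde A^{jj'}_\nu(t)\big)-\tilde e_r\big(A^{jj'}_\nu(t)\big).\tag{11}$$

The point $t$ is obtained from $v$ by two maps, wherever $r'$ lies on a walk. The bounds of Step 2 therefore apply.

*Upper bound.* If $\nu\notin I$, the maps $k_\nu$, $h_{j,\nu}$, and $\hat h_{j,\nu}$ of the two witnesses differ by at most $C\tau$, for every arm $j$. This follows from (9), (10), and the definition of a class. The derivative bounds give the same estimate for their inverses and for the compositions in (3). Thus (11) has absolute value at most $C\tau$.

If $r\in\Lambda$, then with $t=e_r^{-1}(w)$,

$$|\Delta(r)-w|=|\tilde e_r(t)-e_r(t)|\le\varepsilon a.$$

Since $m\in E$, we can sum (11) along the walks of Lemma 3. In either alternative of that lemma,

$$|\Delta(u')-\Delta(u)|\le2C\ell\tau+2\varepsilon a\le C\varepsilon a.\tag{12}$$

*Lower bound.* Apply (11) to $u$ and $u'$ through $m$ itself, so that $t=v$. Write

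$$\delta=D_{x,m}^{-1}D_{x',m},\qquad p=A^{xx'}_m(v),\qquad\tilde p=\tilde A^{xx'}_m(v).$$

Then $k_m(p)=\delta(k_m(v))$ and $\tilde k_m(\tilde p)=\tilde\delta(\tilde k_m(v))$. The triangle inequality gives

$$
\begin{aligned}
|\tilde k_m(\tilde p)-\tilde k_m(p)|\ge{}&\big|\tilde\delta(\tilde k_m(v))-\tilde\delta(k_m(v))\big|\\
&-\big|\tilde\delta(k_m(v))-\delta(k_m(v))\big|-|k_m(p)-\tilde k_m(p)|.
\end{aligned}
$$

The first term is at least $c(a-2\tau)$, by (9), (10), and the derivative bounds. The second is at most $C\tau$, because the witnesses share a class. The third is at most $C\tau$ by (9) and (10), because (8) gives $p\notin K$. Hence $|\tilde p-p|\ge ca-C\tau$. By (11) and $\tau\le\varepsilon a$,

$$|\Delta(u')-\Delta(u)|\ge ca-C\varepsilon a.\tag{13}$$

For $\varepsilon$ small in terms of the constants from Step 2, (12) and (13) contradict each other.

There are therefore at most $2^{n/2}$ bad vectors. Their fraction is at most $2^{-n/2}$, which is at most $\sigma$ for small $\rho$. None of the parameters depended on $\pi_0$, so the claim follows.

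**Step 6: conclusion.** For $i\ge1$, let $\Pi_i$ be the set in the claim for $\sigma=2^{-i}$. Draw $\zeta_i$ uniformly from $\Pi_i$, independently, and put $\zeta=\sum_i\zeta_i$. The series converges in $\mathfrak B$, and its law has compact support. Conditioning on all terms except the $i$th gives

$$\mathbb P(\pi_0+\zeta\in\overline\Sigma)\le2^{-i}$$

for every $\pi_0$ and every $i$. So $\overline\Sigma$ is Haar null, and $\mathcal N$ is negligible by Step 1. The remaining assertions follow from Lemma 1. ∎

### Proof of Corollary 1

Every model with the same observed law has $\hat h=h$. Equation (4) with $x'=0$ then gives $e_{g_x(u)}=e_u$. For each $v$, the continuous function $u\mapsto e_u(v)$ is invariant and hence constant. Thus $e_u=e$ does not depend on $u$.

It follows that $\hat\psi_u=e\psi_u$ and $\hat k_m=k_me^{-1}$. In both models, $Y_{x,m}=h_{x,m}k_m\psi_U(W)$ is the same function of $(U,W)$. ∎

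### Proof of Proposition 1

Each $Y_{x',M_x}$ has a continuous, strictly increasing distribution function. Compound monotonicity makes it comonotone with $Y_0$. It is therefore almost surely a continuous increasing function of $Y_0$.

Apply this to $Y_{x,M_0}=h_{x,U}(Y_0)$. Since $(U,Y_0)$ has full support, continuity shows that $h_{x,u}$ does not depend on $u$. This is Assumption 3 with $J=1$.

Apply it next to $Y_x=q_{x,U}q_{0,U}^{-1}(Y_0)$. Then $\hat h_x=q_{x,u}q_{0,u}^{-1}$ does not depend on $u$. The model with this direct effect, $\hat k_m=\mathrm{id}$, and $\hat\psi_u=q_{0,u}$ has the same $q$. Its outcome does not depend on the mediator, so its NI-PNS is zero. ∎

### Proof of Theorem 3

The variable $\Phi(W)$ is uniform on $(0,1)$ and independent of $(X,U)$. By (2) and (7),

$$Y_x<y\iff\Phi(W)<F_x(y\mid U),\qquad Y_{x',M_x}<y\iff\Phi(W)<\lambda(U).$$

Given $X=x^*$, the intersection of $\mathcal E$ with $\{Y_{x'}<y\le Y_x\}$ is the event

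$$g_{x^*}(U)\in\mathcal I_M,\qquad\alpha(U)\le\Phi(W)<\beta(U).$$

The direct part adds the condition $\Phi(W)<\lambda(U)$, and the indirect part adds its negation. Integrate over $\Phi(W)$ and $U$, and divide by $\mathbb P(\mathcal E\mid X=x^*)$. The functions $\alpha,\beta,\omega$ are observable, and $\lambda$ is identified when $h$ is. ∎

### Proof of Theorem 4

In any model with this design, put $B_u=k_{Tu}k_u^{-1}$. Equation (1) gives

$$S^0_u=h_1B_u,\qquad S^1_u=h_2B_uh_1^{-1}.\tag{14}$$

Eliminating $B_u$ shows that every compatible pair satisfies

$$\hat h_2=S^1_u\,\hat h_1\,(S^0_u)^{-1}\hat h_1\quad\text{for all }u.\tag{15}$$

The right side is independent of $u$ exactly when the first condition in (5) holds. Thus (15) is equivalent to (5).

Conversely, suppose that (15) holds. Theorem 1 supplies $\hat k$ and $\hat\psi$ that reproduce arms $0$ and $1$ with direct effect $\hat h_1$. Add arm $2$ with direct effect $\hat h_2$. Applying (14) to this model gives $\hat B_u=\hat h_1^{-1}S^0_u$, and then (15) gives

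$$\hat S^1_u=\hat h_2\hat h_1^{-1}S^0_u\hat h_1^{-1}=S^1_u.$$

Since $q_{2,T^{-1}u}=S^1_u\,q_{1,T^{-1}u}$, arm $2$ is reproduced as well.

Finally, (14) gives $\Gamma^1_{u,u'}=h_1\Gamma^0_{u,u'}h_1^{-1}$. The first condition in (5) therefore says that $h_1^{-1}\hat h_1$ commutes with every $\Gamma^0_{u,u'}$, and the second determines $\hat h_2$ from $\hat h_1$. ∎
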